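# SUBQUADRATIC OPTIMAL TRANSPORT ON MESH GRAPHS USING ADAPTIVE SEMIDISCRETE COST APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d$ be the shortest-path distance along the edges of a mesh with $n$ vertices. Optimal transport for the cost $d$ is a sparse flow problem, whereas for $d^p$, $p>1$, the standard exact method uses all $n^2$ distances. We give a randomized algorithm for every convex nondecreasing function of $d$ and arbitrary edge lengths. It takes expected time $n^{3/2+o(1)}$ on surface meshes of bounded genus and $n^{2-1/D+o(1)}$ on $D$-dimensional grids, up to factors polylogarithmic in the numerical parameters, and it is exact for integer data. The same bounds, times a fixed power of $1/\eta$, hold for the entropic problem with any regularization $\varepsilon$ and additive error $\eta\varepsilon$. Both algorithms replace the reduced cost by a network of hubs that is rebuilt as the dual potentials change. For rational $p>1$ and inverse polynomial accuracy, we prove that the worst-case size of these networks is optimal up to $n^{o(1)}$ on grids of every dimension $D\ge2$. The lower bound also applies to entrywise accurate nonnegative factorizations of $\exp(-d^p/\varepsilon)$ with polynomially small $\varepsilon$. For the same $p$ and accuracy, any saving in the exponent $3/2$, by any method, gives twice that saving over cubic time for negative triangle detection.

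**Key words.** optimal transport, entropy regularization, shortest-path distance, planar graphs, Monge matrices, lower bounds

**AMS subject classifications.** 90C08, 49Q22, 68Q25, 05C85

## 1. Introduction.

Methods for optimal transport on a mesh fall into three groups. Those of the first group accept an arbitrary cost matrix. They include Sinkhorn's algorithm [15] and minimum cost flow, which gives the exact answer in time $n^{2+o(1)}$ [9, 10].

The second group exploits a particular cost. For the shortest-path distance $d$ itself, one flow on the mesh is enough. For the squared Euclidean cost on a Cartesian grid, the coordinates can be moved one at a time [7], which leads to time $n^{3/2+o(1)}$ in two dimensions [20]. Sparse multiscale solvers certify optimality for several explicit costs, although without a bound on the running time [26].

The third group approximates the cost or the Gibbs kernel $H_\varepsilon=\exp(-c/\varepsilon)$. Examples are heat kernels [28], Nyström approximation [5], positive features [25], and spanners [6]. For graphs of bounded genus, approximate Sinkhorn iterations in near-linear time were recently given in [11].

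Our starting point belongs to the third group. Building on [31], Tenetov, Wolansky, and Kimmel [29] treat every cost $h(d)$, with $h$ convex and increasing, by sending all mass through $m$ hubs. This factors the kernel approximately into nonnegative matrices and reduces the work per iteration to $O(mn)$. On a $D$-dimensional manifold their bound for the error in the cost is of order $m^{-1/D}+\varepsilon\ln m$. Their work raises two questions. Can the original problem be solved within a budget of about $mn$, with $m\ll n$? And how small can $m$ be?

We answer both questions when $d$ is the distance along the edges of the mesh. On a surface, $m\approx\sqrt n$ is enough.

- On every mesh of bounded genus, the transport problem can be solved to high accuracy in expected time $n^{3/2+o(1)}$, and exactly for integer data (Theorem 5). Nothing is assumed about curvature or the shape of the triangles. On weighted $D$-dimensional grids the time is $n^{2-1/D+o(1)}$.
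- For every $\varepsilon>0$, the regularized problem with the true kernel can be solved to additive error $\eta\varepsilon$ in the same time, multiplied by a power of $1/\eta$ (Theorem 8).
- Let $c=d^p$ with rational $p>1$. At inverse polynomial accuracy, some weighted grids require networks with $n^{2-1/D-o(1)}$ arcs, however many layers of hubs are used (Theorem 9). This bound is unconditional. For $D=2$ it holds with nearly equal edge lengths.
- For the same costs and accuracy, an $O(n^a)$ algorithm on planar grids detects negative triangles among $N$ vertices in time $N^{2a+o(1)}$. For $D\ge3$ there is a corresponding reduction from min-plus convolution (Theorem 10).

To our knowledge, no exact algorithm with an exponent below two was known for the cost $d^2$ on weighted planar graphs, and no superlinear lower bound of either kind.

The upper bounds come from changing the role of the hubs. In [29] a hub stands for the midpoint of a geodesic. We ask only that it lie somewhere on the path, so the separator vertices used in distance labeling [13, 18] are enough. The costs through one hub no longer split into a row term and a column term, but they form a Monge matrix. After feasible potentials are subtracted, such a matrix is approximated within a constant factor by few rectangles. Repeated correction of the potentials, in the spirit of cost scaling [17], turns this constant factor into an exact solution.

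For the lower bounds we store a matrix in the distances of a grid, as Abboud and Dahlgaard [2] did for dynamic problems; see [1] for other static planar problems. Planarity forces a large bilinear term on top of the stored matrix. We use the strict convexity of $t^p$ twice: to cancel that term, and to make $\sqrt n$ independent problems share one grid.

Section 2 fixes notation. Section 3 constructs the adaptive approximation. Sections 4 and 5 treat the unregularized and regularized problems. Section 6 proves the lower bounds, and section 7 concludes.

## 2. Preliminaries.

### 2.1. Optimal transport.

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, positive edge lengths, and shortest-path distance $d$. Let $c=h(d)$, where $h:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. Let $\mu,\nu$ be probability vectors on $V$ whose entries are multiples of $1/U$, and let $X,Y$ be their supports. Writing $\Pi$ for the set of plans with these marginals, we put
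$$W_c=\min_{\pi\in\Pi}\langle c,\pi\rangle .$$
For potentials $f:X\to\mathbb R$ and $g:Y\to\mathbb R$, define the *reduced cost* and the dual value by
$$s(x,y)=c(x,y)-f(x)-g(y),\qquad \Gamma(f,g)=\langle f,\mu\rangle+\langle g,\nu\rangle .$$
The potentials are *feasible* if $s\ge0$. For all potentials,
$$W_s=W_c-\Gamma(f,g).\tag{1}$$

A *network* is a directed graph with real arc weights and no negative cycle. It has an input node without entering arcs for each $x\in X$, and a separate output node without leaving arcs for each $y\in Y$. Its *path cost* at $(x,y)$ is the least weight of a path from $x$ to $y$. The semidiscrete cost of [29] is the path cost of a network with $2mn$ arcs.

In sections 3–5 we scale $h$ so that $c\le1$. Arithmetic, rounding, drawing a uniform random number, and evaluating $h$, $\exp$, and $\ln$ have unit cost. All flow problems will have integer data after rescaling.

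### 2.2. Entropic regularization.

For $\varepsilon>0$ let
$$W_{c,\varepsilon}=\min_{\pi\in\Pi}\ \langle c,\pi\rangle+\varepsilon\sum_{x,y}\pi(x,y)\ln\pi(x,y),$$
and let $\pi^*$ be the minimizer. The area weights used in [29] change this value by an explicit constant only. Define
$$\mathcal Z=\sum_{X\times Y}e^{-s/\varepsilon},\qquad \pi_{f,g}=e^{-s/\varepsilon}/\mathcal Z,\qquad \Phi(f,g)=\Gamma(f,g)-\varepsilon\ln\mathcal Z .$$
Substitution gives
$$W_{c,\varepsilon}-\Phi(f,g)=\varepsilon\,\mathrm{KL}(\pi^*\,|\,\pi_{f,g}).\tag{2}$$
By Sinkhorn's theorem [27], $\pi^*=\pi_{f^*,g^*}$ for some potentials $f^*,g^*$. Adding a constant to $f$ changes neither $\Phi$ nor $\pi_{f,g}$.

### 2.3. Flows and Monge matrices.

PROPOSITION 1 ([8, 9, 10]). *Consider a feasible minimum cost flow problem on an acyclic graph with $e$ arcs. Suppose its supplies, costs, and finite capacities are integers of absolute value at most $B$. An optimal integral flow and optimal dual potentials can be found in expected time $e^{1+o(1)}\operatorname{polylog}B$.*

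The flow is supplied by [9, 10]. The potentials are the distances from an added root in the residual graph, computed by [8].

A matrix $S$ is *Monge* if
$$S(i,j)+S(i',j')\le S(i,j')+S(i',j)\qquad(i\le i',\ j\le j').\tag{3}$$
This property is preserved by transposition, by taking submatrices, and by adding functions of the row or of the column. All row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ operations and entry evaluations [3].

## 3. Adaptive semidiscrete cost approximation.

### 3.1. Construction of the hubs.

A *hub system* consists of sets $V_z\subset V$ and functions $\ell_z:V_z\to[0,\infty)$, indexed by hubs $z$, such that
$$d(x,y)=\min_{z:\ x,y\in V_z}\big(\ell_z(x)+\ell_z(y)\big).\tag{4}$$
Its *width* $m$ is the largest number of sets $V_z$ containing one vertex. Thus $\sum_z|V_z|\le mn$. The following construction is standard [13, 18].

PROPOSITION 2. *A hub system of width $m$ can be built in time $O(mn\log n)$, where*

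1. *$m=O(\sqrt n)$ for a graph given with an embedding in a surface of bounded genus;*
2. *$m=O(n^{1-1/D})$ for a cubical grid of fixed dimension $D\ge2$;*
3. *$m=O(\log n)$ for a tree.*

*Proof.* Choose a balanced vertex separator, using [19, 24], a middle hyperplane across the longest side, or a centroid, respectively. For each separator vertex $z$, run Dijkstra's algorithm in the current subgraph. Let $V_z$ be the set reached and $\ell_z$ the distances found. Delete the separator and recurse.

Every term in (4) is the length of a walk. A shortest path from $x$ to $y$ meets the separator of the last subgraph that contains the whole path, so equality is attained. The bounds follow by summing the separator sizes along a branch of the recursion. ∎

For given potentials, define a matrix on $(X\cap V_z)\times(Y\cap V_z)$ by
$$S_z(x,y)=h\big(\ell_z(x)+\ell_z(y)\big)-f(x)-g(y).$$
Sort its rows by increasing $\ell_z$ and its columns by decreasing $\ell_z$, once and for all. The two arguments of $h$ on the left of (3) then lie between those on the right and have the same sum. By convexity, $S_z$ is Monge. By monotonicity of $h$,
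$$s(x,y)=\min_{z:\ x,y\in V_z}S_z(x,y).\tag{5}$$
These matrices are never stored. Taking their row minima computes the $c$-transform
$$g^c(x)=\min_y\big(c(x,y)-g(y)\big),\qquad x\in X,$$
in total time $O(mn)$.

### 3.2. Small entries of a Monge matrix.

A *rectangle* is a product $X'\times Y'$ of a set of rows and a set of columns, not necessarily consecutive. Its *size* is $|X'|+|Y'|$.

PROPOSITION 3. *Let $S$ be a nonnegative Monge matrix with at most $k\ge2$ rows and columns, and let $t\ge0$. In time $O(k\log k)$ one can find disjoint rectangles, of total size $O(k\log k)$, that contain all entries $S\le t$ and only entries $S\le2t$.*

*Proof.* Call an entry small if it is at most $t$. Use row and column minima to discard the rows and columns without a small entry. For each remaining row $i$, let $l_i$ and $r_i$ be the first and last columns in which it is small.

Suppose $l_i\le j\le r_i$, and choose a small entry $(i',j)$. If $i'\ge i$, then (3) gives
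$$S(i,j)+S(i',r_i)\le S(i,r_i)+S(i',j)\le2t.$$
If $i'<i$, it gives
$$S(i',l_i)+S(i,j)\le S(i',j)+S(i,l_i)\le2t.$$
In both cases $S(i,j)\le2t$, because $S\ge0$.

Split each interval $[l_i,r_i]$ into $O(\log k)$ dyadic intervals. For each dyadic interval, form its product with the set of rows that use it. These rectangles have the stated properties.

To find the $l_i$, let all rows descend the dyadic tree of columns together. At a node, compute the minima over its left half for the rows currently there. A row goes left if its minimum is small, and right otherwise. Each level takes time $O(k)$ by [3]. The $r_i$ are found symmetrically. ∎

### 3.3. Approximation bounds.

PROPOSITION 4. *Suppose we are given a hub system of width $m$, feasible potentials, a bound $\bar s\ge\max s$, and $\delta_0>0$. In time $O(mn\log n\,\log(2+\bar s/\delta_0))$ one can build a network with one intermediate layer whose path cost $\tilde s$ satisfies*
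$$\tilde s\le s\le4\tilde s+2\delta_0.\tag{6}$$
*Its number of arcs obeys the same bound, and its weights are multiples of $\delta_0$ in $[0,\bar s]$.*

*Proof.* Let $t_k=2^k\delta_0$, for $k=0,1,\dots$ up to the first $k$ with $t_k\ge\bar s$. By (5), every $S_z$ is nonnegative. Apply Proposition 3 to every $S_z$ and every $t_k$. Give a rectangle of level $k$ the weight $t_{k-1}$ if $k\ge1$, and the weight $0$ if $k=0$. Represent $X'\times Y'$ by one new node, with arcs of that weight from $X'$ and arcs of weight zero to $Y'$.

Given $(x,y)$, take the least $k$ with $s(x,y)\le t_k$. A hub attaining (5) supplies a rectangle of level $k$ containing the pair. Its weight is at most $s(x,y)$. Conversely, if any rectangle of level $k$ contains the pair, then $s(x,y)\le2t_k$. This is four times its weight if $k\ge1$, and is $2\delta_0$ otherwise. ∎

## 4. Iterative transport algorithm.

Since $\tilde s\le s$, dual potentials for the network can be added to $(f,g)$ without losing feasibility. The other inequality in (6) makes this step remove about a quarter of the remaining gap.

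**Algorithm 1** Optimal transport using adaptive hubs.

> **function** TRANSPORT($\mu,\nu,\delta$)
>
> 1. Set $f,g\leftarrow0$ and $\delta_0\leftarrow\delta/16$.
> 2. Repeat $1+\lceil\log_{4/3}(1/\delta_0)\rceil$ times:
>    - Build the network of Proposition 4 with $\bar s=1+\|f\|_\infty+\|g\|_\infty$.
>    - Find an optimal plan $\pi$ and optimal potentials $(u,v)$ for the cost $\tilde s$.
>    - Set $(f,g)\leftarrow(f+u,g+v)$.
> 3. Return $\pi$.

THEOREM 5. *Let $h$ be convex and nondecreasing, let $0\le c=h(d)\le1$, and let $0<\delta<1$. Given a hub system of width $m$, Algorithm 1 returns a plan of cost at most $W_c+\delta$ in expected time*
$$(mn)^{1+o(1)}\operatorname{polylog}(2U/\delta).$$
*If the costs are multiples of $1/B$ and $\delta<1/(UB)$, the plan is optimal. Including the construction of the hubs, the first factor is $n^{3/2+o(1)}$ on meshes of bounded genus, $n^{2-1/D+o(1)}$ on $D$-dimensional grids, and $n^{1+o(1)}$ on trees.*

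*Proof.* The inequalities $u(x)+v(y)\le\tilde s(x,y)\le s(x,y)$ preserve feasibility. Let $\gamma=W_c-\Gamma(f,g)$, which equals $W_s$ by (1). A round increases $\Gamma$ by $W_{\tilde s}\ge(\gamma-2\delta_0)/4$. Hence the next gap is at most $\frac34\gamma+\frac12\delta_0$.

Initially $\gamma\le1$, so after $t$ rounds $\gamma\le(3/4)^t+2\delta_0$. At the start of the last round $\gamma\le3\delta_0$. The plan found in that round satisfies
$$\langle c,\pi\rangle=\Gamma(f,g)+\langle s,\pi\rangle\le\Gamma(f,g)+4W_{\tilde s}+2\delta_0\le W_c+3\gamma+2\delta_0\le W_c+\delta .$$
By integrality of flows, its entries are multiples of $1/U$, and so are those of some optimal plan. This proves exactness under the stated condition. The running time is bounded in section 4.1. ∎

### 4.1. Complexity analysis of the algorithm.

Each transport problem for $\tilde s$ is a flow problem on the network. Its data are integers after the masses are multiplied by $U$ and the weights are divided by $\delta_0$. Pairing incoming and outgoing flow greedily at each intermediate node produces a sparse plan in linear time.

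Every arc has an end in $X$ or $Y$, so a simple residual path has at most $4n$ arcs. The potentials from Proposition 1 are therefore bounded by $4n\bar s$. Thus $\bar s$ grows by a factor $O(n)$ per round, and $\log(\bar s/\delta_0)=O(\log n\log(2/\delta))$ throughout. Propositions 1 and 4 give the stated time.

## 5. The entropic regularized problem.

A pair may be served by many hubs. This is harmless in a minimum, but it prevents us from adding the kernels $e^{-S_z/\varepsilon}$. We avoid the multiple counting by randomization.

### 5.1. Multiplication by the kernel.

The following is an application of Cohen's estimator [12]. It provides the products required in a Bregman projection step, for transport or for barycenters.

PROPOSITION 6. *Given a hub system of width $m$, a positive vector $b$, $\varepsilon>0$, and $0<\eta<1$, all entries of $H_\varepsilon b$ can be computed within a factor $1\pm\eta$, with probability at least $1-n^{-2}$, in time $O(mn\eta^{-2}\log n)$.*

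*Proof.* Draw independent standard exponential variables $E_y$ and set $g(y)=\varepsilon\ln(b_y/E_y)$. Then
$$e^{g^c(x)/\varepsilon}=\min_y\frac{E_y}{H_\varepsilon(x,y)b_y}$$
is exponential with mean $1/(H_\varepsilon b)_x$. One $c$-transform gives such a sample for every $x$. Average $O(\eta^{-2}\log n)$ independent repetitions and take reciprocals. Chernoff's bound and a union bound over $x$ finish the proof. ∎

For the rest of this section, divide the costs by $\varepsilon$. The regularization is then $1$, and $0\le c\le1/\varepsilon$.

### 5.2. Sampling from the current plan.

Suppose $\min s=0$, so that $1\le\mathcal Z\le n^2$. For $\Lambda\ge2\ln n$, let $\pi^\circ$ be $\pi_{f,g}$ conditioned on $\{s\le\Lambda\}$. The early stopping rule in the next proof follows an idea of Karp, Luby, and Madras [22].

PROPOSITION 7. *After preprocessing in time $O(\Lambda mn\log n)$, independent samples from $\pi^\circ$ can be drawn in expected time $O(m\log^2n)$ each.*

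*Proof.* Apply Proposition 3 to each $S=S_z$ with $t=\Lambda$. Consider one rectangle, with first and last columns $j_1,j_2$. By (3), the difference $S(i,j_1)-S(i,j_2)$ is nondecreasing in $i$, and it lies in $[-2\Lambda,2\Lambda]$. Grouping rows by its integer part cuts the rectangle into $O(\Lambda)$ strips. On a strip with first row $i_0$, put
$$\sigma(i,j)=S(i,j_1)+S(i_0,j)-S(i_0,j_1).$$
By (3), $\sigma-S$ is nondecreasing in $j$. It vanishes at $j_1$ and is less than $1$ at $j_2$. Hence $S\le\sigma\le S+1$.

On each strip, $e^{-\sigma}$ has rank one. Using prefix sums, we can therefore draw a triple $(z,x,y)$ from the union of the strips with probability $e^{-\sigma}/Q$, where $Q$ is the total weight, in time $O(\log n)$.

Rank the hubs containing both $x$ and $y$ by increasing $S_z(x,y)$, breaking ties by index. Reject the triple unless $z$ has rank one and $S_z(x,y)\le\Lambda$. Otherwise accept it with probability $e^{\sigma-S_z-1}$. In one trial, each pair with $s\le\Lambda$ is accepted with probability exactly $e^{-s-1}/Q$. The accepted pair thus has law $\pi^\circ$. The pairs with $s>\Lambda$ contribute at most $1$ to $\mathcal Z$, and the others at least $1$. So a trial succeeds with probability at least $\mathcal Z/(2eQ)$.

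To test the rank, scan the hubs containing $x$ in random order and stop on finding one that precedes $z$. If $z$ has rank $r$, the expected number of steps is at most $(m+1)/r$. Since $\sigma\ge s$, the expected work per trial is at most
$$O(\log n)\sum_{x,y}\frac{e^{-s(x,y)}}Q\sum_{r=1}^m\frac{m+1}r=O(m\log^2n)\frac{\mathcal Z}Q .$$
Wald's identity gives the claim. ∎

### 5.3. The algorithm and its complexity.

Second-order methods for matrix scaling optimize over a box around the current potentials [14]. We use a region described by the network instead. It always contains an inverse logarithmic fraction of the step to the optimum.

Choose $\xi$, the reciprocal of an integer of order $\eta^{-1}\ln^2(n/\eta)$, so that
$$\Lambda:=\lceil2\ln(n^2/\xi)\rceil\ge11,\qquad32\Lambda^2\xi\le\eta/4 .$$
Set
$$R=\big\lceil8\Lambda\ln\big(4(\varepsilon^{-1}+2\ln n)/\eta\big)\big\rceil,\qquad k=\big\lceil\xi^{-2}\big(n\ln(2n)+\ln(4nR)\big)\big\rceil .$$
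For $1\le j\le e/\xi$, let $\theta_j$ be $\ln(j\xi)$ rounded up to a multiple of $\xi$, and let
$$\psi(t)=\xi\sum_j(t-\theta_j)_+ .$$
Before rounding, $|\psi'(t)-e^t|\le\min(e^t,\xi)$ for almost all $t\le1$. Integrating, and allowing for the rounding, gives
$$|\psi(t)-e^t|\le\xi\big(5+\ln(1/\xi)\big)\qquad(t\le1).\tag{7}$$

**Algorithm 2** Regularized transport using adaptive hubs.

> **function** REGULARIZED-TRANSPORT($\mu,\nu,\eta$)
>
> 1. Set $f,g\leftarrow0$.
> 2. Repeat $R$ times:
>    - Use a $c$-transform to shift $f$ by a constant so that $\min s=0$.
>    - Build the network of Proposition 4 with $\delta_0=1$.
>    - Draw $k$ independent pairs $(x_i,y_i)$ from $\pi^\circ$.
>    - Maximize $\hat\Psi(u,v)=\Gamma(u,v)+1-\frac1k\sum_i\psi(u(x_i)+v(y_i))$ over the set $\mathcal T$ defined by $u(x)+v(y)\le(\tilde s(x,y)+\Lambda)/(2\Lambda)$ for all $x,y$.
>    - Set $(f,g)\leftarrow(f+u,g+v)$.
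> 3. Return $f,g$ and an estimate of $\Phi(f,g)$ from Proposition 6.

In the original units the result is as follows.

THEOREM 8. *Let the cost and hubs be as in Theorem 5, let $\varepsilon>0$, and let $0<\eta<1$. With probability at least $1-1/n$, Algorithm 2 returns a number within $\eta\varepsilon$ of $W_{c,\varepsilon}$ and potentials with $\mathrm{KL}(\pi^*|\pi_{f,g})\le\eta$. Its expected running time is*
$$(mn\eta^{-2}+n\eta^{-3})^{1+o(1)}\operatorname{polylog}(2U+1/\varepsilon).$$

*Proof.* We work in the scaled units. Fix a round and let $\gamma$ be the current gap (2). Write $\Delta(x,y)=u(x)+v(y)$. Since $\ln t\le t-1$,
$$\Phi(f+u,g+v)-\Phi(f,g)\ge\Psi(u,v):=\Gamma(u,v)+1-\langle e^\Delta,\pi_{f,g}\rangle .\tag{8}$$

*Step 1: $\mathcal T$ contains a good step.* Normalize $f^*,g^*$ to have the same $\mathcal Z$ as $f,g$, and put $(u^*,v^*)=(f^*-f,g^*-g)$. Then $\Psi(u^*,v^*)=\gamma$. The optimal reduced cost $s^*$ is at least $-\ln\mathcal Z\ge-2\ln n$. By (6),
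$$u^*(x)+v^*(y)=s-s^*\le4\tilde s+2+2\ln n\le4(\tilde s+\Lambda).$$
Thus $(u^*,v^*)/(8\Lambda)\in\mathcal T$. Since $\Psi$ is concave and vanishes at zero, $\Psi\ge\gamma/(8\Lambda)$ at this point.

*Step 2: $\hat\Psi$ is close to $\Psi$ on $\mathcal T$.* On $\mathcal T$ we have $\Delta\le1$ where $s\le\Lambda$, and $\Delta\le s/2$ elsewhere. The latter pairs contribute at most $n^2e^{-\Lambda/2}\le\xi$ both to the mass of $\pi_{f,g}$ and to $\langle e^\Delta,\pi_{f,g}\rangle$. Replacing $\pi_{f,g}$ by $\pi^\circ$ therefore changes $\Psi$ by at most $3\xi$.

A set $\{\Delta>t\}$ is determined by the ordering of the at most $2n$ numbers $u(x)$ and $t-v(y)$. There are at most $(2n)^{2n}$ such sets. By Hoeffding's inequality, with probability at least $1-1/(2nR)$, the empirical measure of each is within $\xi$ of its $\pi^\circ$-measure. On the support of $\pi^\circ$,
$$e^\Delta=\int_{-\infty}^1e^t\,\mathbf 1_{\{\Delta>t\}}\,dt.$$
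So passing to the sample causes an error of at most $e\xi$, simultaneously on all of $\mathcal T$. Together with (7), this gives
$$|\hat\Psi-\Psi|\le\xi\big(11+\ln(1/\xi)\big)\le2\Lambda\xi\quad\text{on }\mathcal T.$$

*Step 3: convergence.* By (8) and the first two steps, the next gap is at most $(1-1/(8\Lambda))\gamma+4\Lambda\xi$. The initial gap is at most $\varepsilon^{-1}+2\ln n$. After $R$ rounds it is at most $\eta/4+32\Lambda^2\xi\le\eta/2$. Proposition 6 estimates $\ln\mathcal Z$ within $\eta/2$, and (2) gives both conclusions.

*Step 4: running time.* Maximizing $\hat\Psi$ over $\mathcal T$ is the linear programming dual of the following flow problem with supplies $\mu$ and demands $\nu$. Take the uncapacitated network, replacing each rectangle weight $t$ by $(t+\Lambda)/(2\Lambda)$. For each $i$ and $j$, add an arc $x_i\to y_i$ of cost $\theta_j$ and capacity $\xi/k$.

There are $O(k/\xi)$ added arcs. Costs are multiples of $\xi/(2\Lambda)$, and supplies and capacities are multiples of $\xi/(kU)$. As in section 4.1, the bound $\bar s=\Lambda+\varepsilon^{-1}+\|f\|_\infty+\|g\|_\infty$ grows by a factor $O(n)$ per round. Propositions 1, 4, and 7 now give the stated time. ∎

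## 6. Lower bounds.

Fix a rational $p>1$ and a dimension $D\ge2$, and let $h(t)=t^p$. The costs below are polynomially bounded, and we do not normalize them. We call rational data *polynomial* if their magnitudes and a common denominator are $n^{O(1)}$.

For $p=1$ the grid itself, with input and output nodes attached, is an exact network with $O(n)$ arcs. For $p>1$ the size in Proposition 4 cannot be improved by a power of $n$, even if the factor $4$ is relaxed to $n$.

THEOREM 9. *For infinitely many $n$ there are polynomial edge lengths on the $D$-dimensional grid with $n$ vertices, vertex sets $X,Y$, feasible potentials on them, and $\delta\ge n^{-O(1)}$, with the following properties.*

1. *Every network whose path cost lies between $s/n-\delta$ and $s+\delta$ on $X\times Y$ has at least $n^{2-1/D-o(1)}$ arcs.*
2. *The same bound holds for every network whose path cost is within $\delta$ of $d^p$.*
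3. *Let $0<\varepsilon\le\delta/(2n^2)$. If a product of any number of nonnegative matrices is entrywise within a factor $2$ of $\exp(-d^p/\varepsilon)$, then the factors have at least $n^{2-1/D-o(1)}$ nonzero entries in total.*

*For $D=2$, the edge lengths lie in $[0.99,1.01]$ and the bounds are $\Omega(n^{3/2}/\log^6n)$.*

For general algorithms we give reductions from two problems with integer entries of size $N^{O(1)}$. The *negative triangle problem* asks whether three $N\times N$ matrices satisfy $A_{ij}+B_{ik}+M_{jk}<0$ for some $i,j,k$. It is equivalent to all-pairs shortest paths under subcubic reductions [30]. The *convolution problem* asks whether three sequences of length $O(N)$ satisfy $A_j+B_k+M_{j+k}<0$ for some $j,k$. It is equivalent to min-plus convolution under subquadratic reductions [16].

THEOREM 10. *Let $a\ge1$. Suppose that, on $D$-dimensional grids with polynomial lengths and masses, $W_{d^p}$ can be computed to any prescribed inverse polynomial accuracy in time $n^{a+o(1)}$.*

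1. *If $D=2$, the negative triangle problem can be solved in time $N^{2a+o(1)}$. Only edge lengths in $[0.99,1.01]$ are needed.*
2. *If $D\ge3$, the convolution problem can be solved in time $N^{a+1/D+o(1)}$.*

At $a=2-1/D$ these are the exponents $3$ and $2$ of exhaustive search. The theorem transfers exponents; it assumes no hardness conjecture and is not by itself a lower bound on time. Since $|W_{c,\varepsilon}-W_c|\le2\varepsilon\ln n$, it also applies to the regularized problem with polynomially small $\varepsilon$.

### 6.1. Encoding three arrays in a reduced cost.

Let $J$ be a set of $w$ indices, and let $*$ be an additional index. Suppose we have arrays $A_{ij},B_{ik},M_{jk}\in[-\frac18,\frac18]$, where $1\le i\le I$ and $j,k\in J$, together with integer labels $\alpha_j,\beta_k$. Fix $0<\rho<1$ and integers
$$L\ge2I,\qquad K\ge\rho^{-1}\max_{j,k}\{1,|\alpha_j|,|\beta_k|\}.$$
For a small $\tau>0$, put $\kappa=(p-1)\tau^2/L$ and
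$$a_{ij}=\tau\Big(K+\alpha_j-\frac{A_{ij}}K\Big),\qquad b_{ik}=-\tau\Big(K+\beta_k-\frac{B_{ik}}K\Big),$$
$$P_{jk}=\kappa\big((K+\alpha_j)(K+\beta_k)+M_{jk}\big).$$
Each of these is defined to be zero if one of its indices is $*$. We will construct grids with vertices $x_{ij},y_{ik}$, for $j,k\in J\cup\{*\}$, such that
$$\big|d(x_{ij},y_{i'k})-(L+i'-i+a_{ij}+b_{i'k}+P_{jk})\big|\le\tau^3.\tag{9}$$
Throughout, $1/\tau$ is a sufficiently large integer, bounded by a polynomial in $L,K,w$.

PROPOSITION 11. *Assume (9). Put $\omega=\tau^2h''(L)$ and*
$$f(x_{ij})=h(L+a_{ij})-ih'(L),\qquad g(y_{ik})=h(L+b_{ik})-h(L)+ih'(L).$$
*Then $s(x_{ij},y_{i'k})/\omega$ is*

1. *within $\rho$ of $A_{ij}+B_{ik}+M_{jk}$, if $i=i'$ and $j,k\in J$;*
2. *within $\rho$ of zero, if $i=i'$ and $j$ or $k$ is $*$;*
3. *at least $1$, if $i\ne i'$.*

*Proof.* The implicit constants here are polynomial in $L$ and $K$. For $i=i'$, Taylor's formula gives
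$$s=h'(L)P_{jk}+h''(L)a_{ij}b_{ik}+O(\tau^3).$$
This proves the second assertion. Since $h'(L)\kappa=\omega$, for $j,k\in J$ the products $(K+\alpha_j)(K+\beta_k)$ cancel, leaving
$$\frac s\omega=M_{jk}+A_{ij}\Big(1+\frac{\beta_k}K\Big)+B_{ik}\Big(1+\frac{\alpha_j}K\Big)-\frac{A_{ij}B_{ik}}{K^2}+O(\tau).$$
The choice of $K$ gives the first assertion. Finally, if $t=i'-i\ne0$, then $1\le|t|\le L/2$ and
$$s=h(L+t)-h(L)-th'(L)+O(\tau)\ge\tfrac12\min_{[L/2,\,3L/2]}h''-O(\tau)\ge\omega .\qquad∎$$

### 6.2. The planar construction.

PROPOSITION 12. *Let $I=w=N$, $J=\{1,\dots,N\}$, $\alpha_j=j$, $\beta_k=k$, and $L=3N$. For arbitrary arrays as above, (9) is realized on the grid $\{0,\dots,3N\}^2$, with all edge lengths within $1/(100N)$ of $1$.*

*Proof.* Identify $*$ with $0$, and place
$$x_{ij}=(j,\ N+i-j),\qquad y_{ik}=(2N+i-k,\ 2N+k).$$
These vertices are distinct. Every target lies to the right of, and no lower than, every source. A monotone lattice path from $x_{ij}$ to $y_{i'k}$ has $L+i'-i\le4N$ edges.

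The sequence $0,K+1,\dots,K+N$ increases by at least $1$ at each step, and $|M|\le\frac18$. Hence
$$P_{j+1,k+1}-P_{j+1,k}-P_{j,k+1}+P_{jk}\ge\kappa/2 .$$
Set $F(u,v)=P_{\min(u,N),\,\max(v-2N,0)}$. It follows that $F(u,v+1)-F(u,v)$ is nondecreasing in $u$.

Let $\varphi(x_{ij})=-a_{ij}$ and $\varphi(y_{ik})=b_{ik}$, with $\varphi=0$ elsewhere. Give the horizontal and vertical edges starting at $(u,v)$ the respective lengths
$$1+\varphi(u+1,v)-\varphi(u,v),$$
$$1+\varphi(u,v+1)-\varphi(u,v)+F(u,v+1)-F(u,v).$$
For small $\tau$ these are within $1/(100N)$ of $1$. Shortest paths from sources to targets are therefore monotone.

Along such a path, the $\varphi$ terms sum to $a_{ij}+b_{i'k}$. The $F$ terms are smallest when all vertical steps are taken first, in column $j$. They then sum to $P_{jk}$. Thus (9) holds with no error. ∎

*Remark.* Adding the diagonals from $(u+1,v)$ to $(u,v+1)$, with length $7/5$, changes none of these distances. The planar lower bounds therefore hold on triangulations by nearly right isosceles triangles.

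### 6.3. The construction in higher dimensions.

For $D\ge3$ we need about $n^{1-1/D}$ indices, so the grid cannot store an arbitrary matrix $M$. We store a matrix that depends only on $j+k$. Layered graphs on words, with quadratic weights that force a midpoint, appear in [23]. Here the weights must also produce a single product $\alpha_j\beta_k$, since that is the term which Proposition 11 cancels.

PROPOSITION 13. *Let $D\ge3$, $q=2^r$, $J=\{0,\dots,q-1\}^r$, $w=q^r$, $I=\lceil w^{1/(D-1)}\rceil$, and $L=2I+3$. Suppose $M_{jk}=M(j+k)$, with addition in $\mathbb Z^r$. For suitable labels of size $w^{1+o(1)}$, (9) is realized on a $D$-dimensional grid with $(Iw)^{1+o(1)}$ vertices.*

*Proof. Step 1: a sparse directed graph.* Put $Q=4q$ and
$$\alpha_j=\sum_{l=0}^{r-1}j_lQ^l,\qquad\beta_k=-\alpha_k,\qquad\alpha_j^{<l}=\sum_{l'<l}j_{l'}Q^{l'} .$$
Note that $0\le\alpha_j^{<l}<Q^l/4$.

We use $2r+1$ layers whose nodes are words of length $r$. The first layer consists of the inputs $j\in J$. In the first $r$ steps, for $l=r-1,\dots,0$, an arc replaces $j_l$ by any $\sigma_l\in\{0,\dots,2q-2\}$. Its weight is
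$$\tfrac12Q^{2l}\big((\sigma_l-j_l)^2-\sigma_l^2\big)-Q^l(\sigma_l-j_l)\alpha_j^{<l}.$$
In the last $r$ steps, for $l=0,\dots,r-1$, an arc replaces $\sigma_l$ by any $k_l\in\{0,\dots,q-1\}$. Its weight is
$$\tfrac12Q^{2l}(\sigma_l-k_l)^2-Q^l(\sigma_l-k_l)\alpha_k^{<l}.$$
The order of the steps ensures that each weight is determined by the ends of its arc. There are at most $2r(2q)^{r+1}=w^{1+o(1)}$ arcs.

Write $t_l=\sigma_l-j_l-k_l$. The path from $j$ through the middle word $\sigma$ to $k$ has weight
$$-\alpha_j\alpha_k+\sum_lQ^l\Big(\tfrac12Q^lt_l^2-t_l\big(\alpha_j^{<l}+\alpha_k^{<l}\big)\Big).$$
Every summand with $t_l\ne0$ is a positive multiple of $\frac12$.

Add $M(\sigma)$ to the arcs entering the middle word $\sigma$. Since $|M|\le\frac18$, the best path still has $\sigma=j+k$. Also add $K^2+K\alpha_j$ to the arcs leaving input $j$, and $K\beta_k$ to those entering output $k$. The least weight from $j$ to $k$ is now $P_{jk}/\kappa$.

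*Step 2: an undirected graph.* Replace an arc of weight $t$ by an edge of length $1/(2r)+\kappa t$. Add an input $*$ and an output $*$. Join each of them to every terminal on the opposite side by an edge of length $1$. Call the resulting graph the core.

Assign the layers equally spaced heights from $0$ to $1$. For small $\tau$, every edge length is within a factor $1\pm1/(10r)$ of its height difference. A path from an input to an output that ever descends has total height variation at least $1+1/r$, so it is not shortest. The distance from input $j$ to output $k$ is therefore $1+P_{jk}$.

Attach $x_{ij}$ as a leaf to input $j$, with length $I+1-i+a_{ij}$. Attach $y_{ik}$ as a leaf to output $k$, with length $I+1+i+b_{ik}$. Then (9) holds with no error.

*Step 3: drawing the graph in a grid.* Let the core have $e$ edges, and put $R=\max(I,\lceil(2e)^{1/(D-1)}\rceil)$. Call the points of $\{3,6,\dots,3R\}^{D-1}$ sites, and order them along a Hamiltonian path of the grid of sites. The last coordinate of $\mathbb Z^D$ is the level.

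Make one token for each end of each core edge. On a bottom level, put the tokens belonging to the same core vertex at consecutive sites, and join them by straight segments. On a top level, do the same with the two tokens belonging to each core edge. Fill the other sites with dummy tokens. By [4], any permutation of a grid of side $R$ and fixed dimension is a product of $O(R)$ rounds of disjoint exchanges of neighbors.

Each round can be drawn with vertex-disjoint paths on three new levels. To exchange the tokens at $z$ and $z+3e_1$, choose another horizontal direction $e_2$, which is possible because $D\ge3$.

- On the first level, move the first token by way of $z+e_2$ to $z+3e_1+e_2$.
- On the second level, move the second token straight to $z$.
- On the third level, move the first token to $z+3e_1$.

Tokens rise vertically between levels. These paths stay in the cubes of radius one about the two sites, so different exchanges do not meet.

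Below one bottom site of each input and output, hang a vertical line of $I$ vertices. Their neighbors in a fixed horizontal direction serve as the $I$ leaves. The whole drawing fits in a cubical grid of side $O(R)$, which has $(Iw)^{1+o(1)}$ vertices.

Give the leaf edges their prescribed lengths. Give one edge of each top segment the length of the corresponding core edge. Give all other drawn edges the length $\tau^3/(Dn)$, and all undrawn edges the length $2L$. No shortest path from a source to a target uses an undrawn edge. Contracting the edges of length $\tau^3/(Dn)$ in the drawing recovers the graph of Step 2, and changes distances by at most $\tau^3$. ∎

### 6.4. Proof of Theorem 9.

Use Proposition 12 or 13, according to $D$. In both cases $J$ lies in an abelian group, and $Iw^2=n^{2-1/D-o(1)}$. We adapt the Nechiporuk argument for Boolean networks; see [21] for that argument and for dense matrices without large rectangles.

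*Step 1: a dense pattern without large rectangles.* Let $t_0=\lceil3\log_2w\rceil$ and $t=t_0^3$. Any two subsets of $J$ of size $t$ contain subsets of size $t_0$ whose $t_0^2$ sums are distinct. Indeed, choose the first subset arbitrarily and the second greedily; each chosen element excludes at most $t_0^2$ candidates.

Color $J+J$ randomly with two colors. The probability that some such family of $t_0^2$ distinct sums is monochromatic is at most $w^{2t_0}2^{1-t_0^2}<1$. Choose a coloring without one. One of its color classes, $\Sigma$, contains $j+k$ for at least half of all pairs $(j,k)$.

Take $A=B=0$, and let $M_{jk}$ be $0$ if $j+k\in\Sigma$ and $\frac18$ otherwise. Let $X,Y$ consist of the sources and targets with indices in $J$. The set
$$T=\{(x_{ij},y_{ik}):j+k\in\Sigma\}$$
has at least $Iw^2/2$ elements and contains no $t\times t$ rectangle.

*Step 2: paths that meet give a rectangle.* Put $\rho=1/(100n)$ and $\delta=\rho\omega$; the size $n$ of the grid does not depend on $\rho$. Subtract $\delta$ from the potential $f$ of Proposition 11. Then $0\le s\le2\delta$ on $T$, and $s\ge\omega/8$ elsewhere on $X\times Y$. The path cost $\tilde s$ of a network as in assertion 1 satisfies
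$$-\delta\le\tilde s\le3\delta\ \text{ on }T,\qquad\tilde s>11\delta\ \text{ off }T.$$

Choose a shortest path for each pair in $T$. If the paths for $(x,y)$ and $(x',y')$ share a node, exchanging their tails gives
$$\tilde s(x,y')+\tilde s(x',y)\le6\delta .$$
Hence $\tilde s(x,y')\le7\delta$, and $(x,y')\in T$. Let $X_v$ and $Y_v$ be the sets of sources and targets of the chosen paths through a node $v$. We have shown that $X_v\times Y_v\subset T$. Thus $|X_v|<t$ or $|Y_v|<t$.

*Step 3: counting arcs.* Each chosen path starts at a node with $|X_v|=1$. Consider its last node $v$ with $|X_v|<t$. For fewer than $tIw$ pairs, this node is the output. For any other pair $(x,y)$, the next node $v'$ has $|Y_{v'}|<t$, and $(x,y)\in X_v\times Y_{v'}$. An arc $(v,v')$ accounts for fewer than $t^2$ pairs in this way. The number of arcs is therefore at least
$$\frac{Iw^2/2-tIw}{t^2}=\Omega\Big(\frac{Iw^2}{\log^6w}\Big).$$
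This proves assertion 1.

For assertion 2, subtract $f$ from the arcs leaving the inputs and $g$ from the arcs entering the outputs, and apply assertion 1.

For assertion 3, we may assume that there are at most $n^2$ nonzero entries. Form a layered network with an arc of weight $-\varepsilon\ln b$ for every nonzero entry $b$. An entry of the product is a sum over at most $2^{n^2}$ paths. Comparing this sum with its largest term shows that the path cost is within $\varepsilon(n^2+1)\ln2\le\delta$ of $d^p$. Assertion 2 applies. ∎

### 6.5. Proof of Theorem 10.

Consider integer arrays $A_{ij},B_{ik},M_{jk}$ with entries bounded by $C$ in absolute value. Add $\frac12$ to $M$, and divide all three arrays by $C'=8(C+1)$. Negative triple sums are now at most $-1/(2C')$, and all other triple sums are positive. Take $\rho=1/(16IwC')$ and a grid satisfying (9).

Put mass $1$ at each $x_{ij}$ and $y_{ik}$ with $j,k\in J$, and mass $w$ at each $x_{i*}$ and $y_{i*}$. The total on each side is $2Iw$; we normalize it only at the end.

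If there is no negative triple, Proposition 11 gives $s\ge-\rho\omega$. Hence
$$W_s\ge-\frac\omega{8C'} .$$

Suppose instead that $(i,j,k)$ is a negative triple. Start from the plan in which, for each value of the first index, all unit sources are sent to the heavy target and all unit targets are supplied by the heavy source. Replace $x_{ij}\to y_{i*}$ and $x_{i*}\to y_{ik}$ by $x_{ij}\to y_{ik}$ and $x_{i*}\to y_{i*}$. Proposition 11 gives
$$W_s\le-\frac\omega{2C'}+2Iw\rho\omega=-\frac{3\omega}{8C'} .$$

The value $\Gamma(f,g)$ is explicit, all lengths are polynomial, and $\omega\ge n^{-O(1)}$. By (1), one computation of $W_c$ to inverse polynomial accuracy distinguishes the two cases.

For $D=2$, Proposition 12 has $n=(3N+1)^2$ and allows arbitrary arrays. This proves assertion 1.

For $D\ge3$, pad the sequences with large entries so that $N=Iw$, with $I,w$ as in Proposition 13. This increases the length by a factor $N^{o(1)}$. Cut the first two sequences into $I$ blocks of length $w$, and write positions within a block in base $q$.

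Fix the sum of the two block numbers. At most $I$ pairs of blocks have this sum, and we use them as the rows of $A_{ij}$ and $B_{ik}$, filling unused rows with large entries. The relevant entry of the third sequence depends only on the digitwise sum $j+k$, so Proposition 13 applies. There are $2I-1=N^{1/D+o(1)}$ choices of the sum. Each requires one transport problem on $N^{1+o(1)}$ vertices, which proves assertion 2. ∎

## 7. Conclusions.

For convex functions of the shortest-path distance, a budget of about $mn$ operations is enough to solve the original transport problem, where $m$ is the number of hubs per vertex needed to represent the distances. On surface meshes of bounded genus this gives time $n^{3/2+o(1)}$. It also suffices for the regularized problem, to within any fixed fraction of $\varepsilon$. For $d^p$ with rational $p>1$ and high accuracy, the resulting network size has the best possible exponent on grids of every dimension $D\ge2$. In this sense the 2-Wasserstein distance is provably more expensive to represent on a mesh than the 1-Wasserstein distance.

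The results are asymptotic and rely on almost-linear flow solvers; we have not implemented them. They concern distances along edges rather than geodesics that cross the faces. The lower bounds require inverse polynomial accuracy and do not rule out faster coarse approximations. It remains open whether the dependence on $\eta$ in Theorem 8 can be made polylogarithmic.
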